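# Estimation of a high-dimensional cumulative distribution function under Berkson and classical errors: when and how the curse of dimensionality appears

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=X+\varepsilon$ and $W=X+\delta$, where $X$ has an arbitrary unknown distribution on $\mathbb R^d$. The classical error $\varepsilon$ and the Berkson error $\delta$ are independent of $X$ and of each other, and each has i.i.d. coordinates with a known density. We ask how many observations of $Y$ are needed to estimate the joint cumulative distribution function of $W$ with a given pointwise mean squared error. For all pairs of error densities, we give necessary and sufficient conditions for consistency, for a polynomial rate and for the parametric rate to hold uniformly in $d$. For all pairs that admit a polynomial rate when $d=1$, a univariate index determines the logarithm of the required sample size up to a factor of order $\ln d$. For these pairs, $\exp\{O(\sqrt d\ln d)\}$ observations suffice at fixed accuracy, and the exponent $1/2$ cannot be lowered in general. The dependence on $d$ is governed by the tails of the errors and can reverse the univariate ordering by smoothness. For normal errors with variance ratio $\rho=\sigma_\delta^2/\sigma_\varepsilon^2\in[1/2,1)$, the required sample size at fixed accuracy is $\exp(d^{\alpha+o(1)})$ with $\alpha=(1-\rho)/(\sqrt2+\sqrt\rho)^2$. For $\rho\ge1$ it is bounded in $d$.

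**Keywords** Cumulative distribution function · Deconvolution · Berkson errors · Classical errors · Curse of dimensionality

**Mathematics Subject Classification** 62G05 · 62G20 · 62C20

## 1 Introduction

Let $W=(W^{(1)},\dots,W^{(d)})$ be a random vector with unknown cumulative distribution function (cdf)
$$F_W(x):=\mathbb P(W^{(1)}\le x_1,\dots,W^{(d)}\le x_d),\quad x\in\mathbb R^d.$$
We study the estimation of $F_W(x)$ from i.i.d. copies $Y_1,\dots,Y_n$ of $Y$ in the model
$$W=X+\delta,\qquad Y=X+\varepsilon. \tag{1.1}$$
The vectors $X,\delta,\varepsilon$ are independent. The coordinates of the Berkson error $\delta$ are i.i.d. with a known density $f_\delta$, and those of the classical error $\varepsilon$ are i.i.d. with a known density $f_\varepsilon$. Nothing is assumed about $X$. In an exposure study, $X$ collects the ambient concentrations of $d$ pollutants, $Y$ their recorded values and $W$ the personal exposures. Then $F_W(x)$ is the probability that none of the limits $x_1,\dots,x_d$ is exceeded.

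For $d=1$, density estimation in (1.1) was treated by Delaigle (2007) and Rimal and Pensky (2019). For cdf estimation without a Berkson error, see Dattner et al. (2011) and Mynbaev et al. (2026). Phuong et al. (2022) introduced the cdf problem with both errors. They showed that a Berkson error can compensate for the classical one: if $f_\delta$ is smooth enough relative to $f_\varepsilon$, the mean squared error is of order $1/n$, as if $W$ were observed. Multivariate deconvolution rates are usually derived for a fixed dimension; see Comte and Lacour (2013), Dedecker and Michel (2013) and Scricciolo (2026).

When $W$ is observed, however, the empirical cdf has mean squared error at most $1/(4n)$ in every dimension. Our aim is to determine when this freedom from the dimension survives in (1.1), and what is lost when it does not. Let $n^*(d,\eta)$ be the smallest sample size at which the minimax root mean squared error is at most $\eta\le1/10$, and put $\ell=\ln(1/\eta)$. We define an index $\kappa$ through a univariate two-point problem and prove that
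$$2^{-14}\,\ell\,\kappa(\ell/d)\ \le\ \ln n^*(d,\eta)\ \le\ C\,\ell\,\kappa(\ell/d)\,\ln(\mathrm e+d/\ell). \tag{1.2}$$
The lower bound holds for all error densities. The upper bound holds whenever the univariate problem has some polynomial rate uniformly over the laws of $X$. Without this assumption, we characterize the pairs of errors for which consistency, a polynomial rate or the rate $1/n$ holds uniformly in $d$.

The conclusions differ sharply from the univariate ones. A normal Berkson error with a Laplace classical error is among the easiest cases in Phuong et al. (2022). Here it requires $\exp(d^{1/3-o(1)})$ observations at fixed accuracy. The opposite combination has only a logarithmic univariate rate, yet its required sample size is bounded in $d$.

The closest earlier results concern population recovery, where a distribution on $\{0,1\}^d$ is observed through a noisy channel (Dvir et al. 2012; Moitra and Saks 2013). De et al. (2017) and Polyanskiy et al. (2017) found the order $d^{1/3}\ell^{2/3}$ of the logarithm of the sample size for bit flips. Under erasures, the probability of a given string can be estimated with a sample size bounded in $d$. Related discrete channels appear in Flammia and O'Donnell (2021) and O'Donnell and Sharma (2025). We take from this literature the idea of continuing a generating function analytically. In (1.1), however, the latent coordinates are unbounded, the problem does not reduce to a Hamming weight, and an unbiased estimator need not exist even for $d=1$. A continuum of exponents results, some larger than $1/3$.

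We also use the duality between two-point bounds and linear estimators (Donoho and Liu 1991; Juditsky and Nemirovski 2009; Polyanskiy and Wu 2019), and moment matching with Chebyshev polynomials (Wu and Yang 2019). The scale $\sqrt d$ is familiar from approximate inclusion–exclusion (Linial and Nisan 1990). To our knowledge, the index $\kappa$, the estimator and the characterizations below are new.

Section 2 introduces the notation and the estimator. Section 3 treats consistency and rates uniformly in $d$. Section 4 establishes (1.2), and Sect. 5 evaluates the bounds for Laplace, stable and normal errors. All proofs are in Sect. 6.

## 2 Notations and the estimator

### 2.1 Notations

Define
$$\mathcal R_{n,d}:=\inf_{\widehat F}\ \sup_{\text{laws of }X}\ \sup_{x\in\mathbb R^d}\mathbb E|\widehat F(x)-F_W(x)|^2,\qquad \mathcal R_n^*:=\sup_{d\ge1}\mathcal R_{n,d},$$
and $n^*(d,\eta):=\inf\{n:\mathcal R_{n,d}\le\eta^2\}$. Throughout, $0<\eta\le1/10$ and $\ell:=\ln(1/\eta)$. Positive constants $c,C$, and those implied by $\asymp$, depend only on the error densities.

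Let $\delta_0,\varepsilon_0$ have densities $f_\delta,f_\varepsilon$ and characteristic functions $\varphi_\delta,\varphi_\varepsilon$. For $u\in\mathbb R$ and $s\ge0$, put
$$p(u):=\mathbb P(u+\delta_0>0),\qquad Kg(u):=\mathbb E g(u+\varepsilon_0),\qquad q_s:=1-\mathrm e^{-s}(1-p).$$
With $\bar s:=1-\mathrm e^{-s}$, we have $\max\{p,\bar s\}\le q_s\le p+s$ and
$$F_W(x)=\mathrm e^{sd}\,\mathbb E\prod_{l=1}^d\{1-q_s(X^{(l)}-x_l)\}. \tag{2.1}$$

The letters $G,G'$ denote laws on $\mathbb R$. We write $Gg:=\int g\,\mathrm dG$, and $[u]$ is the unit mass at $u$. Set
$$\Delta(G,G'):=\int\frac{(G'*f_\varepsilon-G*f_\varepsilon)^2}{G'*f_\varepsilon+G*f_\varepsilon}.$$
This divergence is jointly convex. It lies between the squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$ and the $L^1$ distance of the two convolved densities $f,f'$. By the Cauchy–Schwarz inequality,
$$|G'Kg-GKg|^2\le\Delta(G,G')\,(G+G')K[g^2]. \tag{2.2}$$

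### 2.2 The estimator

Estimating each factor of (2.1) separately can produce a variance exponential in $d$. To avoid this, we combine a rough but stable univariate statistic $r$ with accurate but possibly unstable statistics $g_i$.

**Definition 2.1** Let $q:\mathbb R\to[0,1]$ be Borel and $k,\Lambda\ge1$. Bounded real Borel functions $r,g_0,g_1,\dots$ are *$(k,\Lambda)$-admissible for $q$* if, with $h:=Kr$,
$$q/k\le h\le kq,\qquad K[r^2]\le h, \tag{2.3}$$
$$|Kg_i-q|\le2^{-14-i}k^{-2}q,\qquad K[g_i^2]\le k^2\Lambda^{2i+2}h\quad(i\ge0). \tag{2.4}$$

Given such functions, put
$$\theta:=\frac1{8k},\quad \theta':=\frac\theta{3-\theta},\quad z_*:=1-\theta',\quad J:=\frac32-\theta\theta',\quad B(z):=\frac{1-\theta-z}{1-(1-\theta)z}.$$
The map $B$ preserves the unit disc, with $B(0)=1-\theta$ and $B(z_*)=-1/2$. Hence the functions
$$w(z):=\frac{1-B(z)-\theta(1-z)}J,\qquad \zeta(z):=\frac{\frac32(1-z)-\theta'(1-B(z))}{8J}$$
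satisfy $(w,\zeta)(0)=(0,1/8)$ and $(w,\zeta)(z_*)=(1,0)$.

For an integer $m\ge1$, let $g^z:=(1-z/z_*)\sum_{i<m}(z/z_*)^ig_i$. Denote by $\widehat\psi_i$ the Taylor coefficients at $z=0$ of
$$\widehat\psi(z):=\frac1n\sum_{j=1}^n\prod_{l=1}^d\{1-w(z)g^z-\zeta(z)r\}(Y_j^{(l)}-x_l),$$
and set
$$\widehat\Psi_m(x):=\sum_{i=0}^{m-1}(z_*^i-z_*^m)\widehat\psi_i. \tag{2.5}$$
When $q=q_s$, our estimator of $F_W(x)$ is $\widehat F_{W;m}(x):=\mathrm e^{sd}\widehat\Psi_m(x)$.

**Remark 1** Near $z=0$ the products in $\widehat\psi$ have second moment at most one in every dimension. The target corresponds to $z=z_*$, and (2.5) extrapolates to that point. Given the values of $r$ and $g_i$, this takes $O(ndm^2)$ arithmetic operations. For general errors we obtain $r$ and $g_i$ by convex duality. In Theorem 5.1 they are explicit.

## 3 Consistency

The following risk bound does not involve $d$.

**Proposition 3.1** *Let $r,g_0,g_1,\dots$ be $(k,\Lambda)$-admissible for $q$. For every law of $X$ and all $d,n,m,x$,*
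$$\mathbb E\Big|\widehat\Psi_m(x)-\mathbb E\prod_{l=1}^d\{1-q(X^{(l)}-x_l)\}\Big|^2\le\mathrm e^{-m/(24k)}+\frac{(8\Lambda)^{2m}}n. \tag{3.1}$$
*In particular, if $q=q_{\ell/d}$, then*
$$\ln n^*(d,\eta)\le250\,k\,\ell\,\ln(8\Lambda). \tag{3.2}$$

For $0<t<1$, let $A(t)$ be the smallest $A\ge1$ such that
$$(1-t)G'p-(1+t)Gp\le A\,\Delta(G,G')\quad\text{for all }G,G',$$
with $A(t)=\infty$ if there is none. It measures how hard it is to detect a relative change of order $t$ in a univariate exceedance probability, however small that probability is.

**Theorem 3.2** *Let $f_\delta$ and $f_\varepsilon$ be arbitrary densities.*

*(a) $\mathcal R_n^*\to0$ if and only if $A(t)<\infty$ for every $t\in(0,1)$.*

*(b) $\mathcal R_n^*=O(n^{-c})$ for some $c>0$ if and only if $A(t)=O(t^{-\beta})$ as $t\to0$ for some $\beta>0$.*

*(c) $\mathcal R_n^*=O(1/n)$ if and only if there is a Borel function $g$ with $K[g^2]\le1$ and $Kg=1-p$ on $\mathbb R$. In that case $\mathcal R_n^*\le1/n$ for all $n$.*

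## 4 Upper and minimax lower bounds

We now quantify the dependence on $d$.

**Definition 4.1** For $s>0$, with the convention $a/0=\infty$ for $a>0$, put
$$\kappa(s):=\sup_{G,G'}\ \min\left\{\frac{G'q_s}{\Delta(G,G')},\ \Big(\frac{G'q_s}{Gq_s}\Big)^{1/2}\right\}.$$

Thus $\kappa(s)$ is large when an exceedance probability can be multiplied by a large factor with little effect on the observations. Taking $G=G'$, and using $\bar s\le q_s\le1$, gives
$$1\le\kappa(s)\le\bar s^{-1/2}\le(1+1/s)^{1/2}. \tag{4.1}$$

The upper bound needs one assumption, which concerns only $d=1$.

**(P)** There is $\gamma_0\in(0,1]$ such that $\mathcal R_{n,1}=O(n^{-\gamma_0})$.

**Remark 2** Suppose $\varphi_\varepsilon$ has no zeros and $|\varphi_\varepsilon(t)|^2\ge1-C|t|^c$ near zero. By Lemma 3.1 and formulas (6.2), (6.3) of Phuong et al. (2022), their estimator with cutoff $T\ge1$ has mean squared error at most
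$$C\Big(\int_T^\infty\frac{|\varphi_\delta(t)|}t\,\mathrm dt\Big)^2+\frac Cn\Big(1+\int_1^T\frac{|\varphi_\delta(t)|}{t|\varphi_\varepsilon(t)|}\,\mathrm dt\Big)^2$$
for every law of $X$. Here their term $V_2$ is bounded by taking absolute values inside the integral. So (P) holds if, for some positive constants, either

- $|\varphi_\varepsilon(t)|\ge c(1+|t|)^{-C}$ and $|\varphi_\delta(t)|\le C(1+|t|)^{-c}$, or
- $|\varphi_\varepsilon(t)|\ge c\,\mathrm e^{-C|t|^\gamma}$ and $|\varphi_\delta(t)|\le C\mathrm e^{-c|t|^\gamma}$.

This covers every case with a polynomial rate in their Theorem 4.2, including all pairs of normal errors.

**Theorem 4.2** *Assume (P). For all $d\ge1$ and $0<\eta\le1/10$,*
$$\ln n^*(d,\eta)\le C\,\ell\,\kappa(\ell/d)\ln(\mathrm e+d/\ell).$$
*This bound is attained by an estimator $\widehat F_{W;m}$.*

**Theorem 4.3** *For arbitrary error densities, all $d\ge1$ and $0<\eta\le1/10$,*
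$$\ln n^*(d,\eta)\ge2^{-14}\,\ell\,\kappa(\ell/d).$$

**Remark 3** Under (P), the two theorems have the following consequences.

(a) For fixed $\eta$, we have $n^*(d,\eta)=\exp(d^{\alpha+o(1)})$ whenever $\kappa(s)=s^{-\alpha+o(1)}$ as $s\to0$.

(b) By (4.1), $\ln n^*(d,\eta)\le C\sqrt{\ell(\ell+d)}\,\ln(\mathrm e+d/\ell)$. At fixed accuracy, the required sample size is therefore never exponential in $d$.

## 5 Examples

Write $\mathcal L(b)$ for the Laplace law with density $\mathrm e^{-|y|/b}/(2b)$. By a stable law of index $\gamma$ we mean a law with characteristic function $\mathrm e^{-|bt|^\gamma}$, with arbitrary $b>0$. In the first group of examples the logarithmic gap in (1.2) disappears.

**Theorem 5.1** *Put $D:=1+d/\ell$. The following hold uniformly in $d\ge1$ and $0<\eta\le1/10$.*

*(a) If $\varepsilon_0\sim\mathcal L(b_\varepsilon)$ and $\delta_0\sim\mathcal L(b_\delta)$ with $b_\delta<b_\varepsilon$, then*
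$$\ln n^*(d,\eta)\asymp\ell\,D^{(1-b_\delta/b_\varepsilon)/3}.$$

*(b) If $\varepsilon_0\sim\mathcal L(b_\varepsilon)$ and $\delta_0\sim\mathcal N(0,\sigma_\delta^2)$, then*
$$\ln n^*(d,\eta)\asymp\ell\,D^{1/3}\exp\Big(-\frac{\sigma_\delta\sqrt{2\ln D}}{3b_\varepsilon}\Big).$$

*(c) If the errors are stable with indices $0<\gamma_\varepsilon<\gamma_\delta<2$, then*
$$\ln n^*(d,\eta)\asymp\ell\,D^{(1-\gamma_\varepsilon/\gamma_\delta)/3}.$$

In all three cases the proof provides a bounded $g$ with $Kg=p$, so that $\mathcal R_{n,d}=O(1/n)$ for each fixed $d$. Rates in fixed dimension thus give no warning of these sample sizes.

**Theorem 5.2** *Let the errors be centred normal with $\rho:=\sigma_\delta^2/\sigma_\varepsilon^2<1$. Fix $0<\eta\le1/10$, and put*
$$\alpha_\rho:=\frac{1-\rho}{(\sqrt2+\sqrt\rho)^2}.$$

*(a) If $\rho\ge1/2$, then $\ln\ln n^*(d,\eta)/\ln d\to\alpha_\rho$ as $d\to\infty$.*

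*(b) If $\rho<1/2$, every limit point of this ratio lies between*
$$\max\Big\{\frac{1-\rho}{3(1+\rho)},\ \frac12-9\rho^{1/4}\Big\}\quad\text{and}\quad\alpha_\rho.$$

We do not determine the exact exponent for $\rho<1/2$. At $\rho=1/4$, for example, the bounds are $0.2$ and about $0.205$. Letting $\rho\to0$ shows that the exponent $1/2$ in Remark 3(b) cannot be lowered.

**Proposition 5.3** *(a) If both errors are centred normal with $\sigma_\delta\ge\sigma_\varepsilon$, or both are Laplace with $b_\delta\ge b_\varepsilon$, then $\mathcal R_n^*\le1/n$.*

*(b) If the errors are stable with $\gamma_\delta\le\gamma_\varepsilon\le2$ and $\gamma_\delta<2$, then $\mathcal R_n^*\to0$. The rate is polynomial if $\gamma_\delta=\gamma_\varepsilon$.*

*(c) If $\delta_0$ is Laplace and $\varepsilon_0$ is centred normal, then $\mathcal R_n^*\to0$.*

Non-normal stable errors show the reversal most clearly. The condition $\gamma_\delta>\gamma_\varepsilon$ guarantees the parametric rate for $d=1$. It is also exactly the condition under which no estimator is consistent uniformly in $d$.

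## 6 Proofs

We use Le Cam's two-point bound in the following form. Suppose two laws of $X$ give values of $F_W(0)$ that differ by $\omega$, and the two laws of the sample are at total variation distance $\mathrm{TV}\le1/2$. Then
$$\mathcal R_{n,d}\ge\omega^2/8. \tag{6.1}$$
Recall that $\mathrm{TV}^2$ is at most the squared Hellinger distance, which is subadditive over products and bounded by the $\chi^2$ divergence.

We also use the minimax theorem of Fan (1953). For a real function on a product of convex sets, the first of them compact Hausdorff, $\max\inf=\inf\max$ provided the function is concave and upper semicontinuous in the first variable and convex in the second.

**Proof of Proposition 3.1** We have $1/(24k)\le\theta'\le1/23$ and $1.49\le J\le3/2$. Also $0\le h\le1$, since $h^2\le K[r^2]\le h$.

*Estimate of the bias.* Put
$$S:=\frac{q-\theta'h/8}J,\qquad T:=\frac{3h/16-\theta q}J.$$
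By (2.3), $S\ge0$, $T\ge q/(24k)$ and $S+T\le1$. The definitions of $w$ and $\zeta$ give the identity
$$1-w(z)q-\zeta(z)h=(1-S-T)+B(z)S+zT.$$
Let $R:=\sqrt{z_*}$, so that $1-R\ge1/(48k)$. For $|z|\le R$ it follows that
$$|1-w(z)q-\zeta(z)h|\le1-(1-R)T\le1-\frac q{1152k^2}. \tag{6.2}$$

Define $e_z:=(1-z/z_*)\sum_{i\ge0}(z/z_*)^i(Kg_i-q)$. For $|z|\le1$ we have $|z/z_*|\le23/22$, so (2.4) gives $|e_z|\le5\cdot2^{-14}q/k^2$. Moreover $|w(z)|\le2$, whence $|w(z)e_z|\le q/(1152k^2)$. By (6.2), the function
$$\psi(z):=\mathbb E\prod_{l=1}^d\{1-w(z)(q+e_z)-\zeta(z)h\}(X^{(l)}-x_l)=\sum_{i\ge0}\psi_iz^i,$$
which is analytic in the unit disc, satisfies $|\psi|\le1$ on $|z|\le R$. Its value at $z_*$ is the target in (3.1).

Near zero, $Kg^z=q+e_z+O(z^m)$. The coordinates of $Y$ are independent given $X$, so $\mathbb E\widehat\psi_i=\psi_i$ for $i<m$. Let $P_R(t)=\sum_{j\in\mathbb Z}R^{|j|}\mathrm e^{\mathrm ijt}\ge0$ be the Poisson kernel. As in the summation method of Babenko (1958),
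$$\psi(z_*)-\mathbb E\widehat\Psi_m(x)=\sum_{i\ge0}z_*^{\max\{i,m\}}\psi_i=\frac{R^m}{2\pi}\int_0^{2\pi}\psi(R\mathrm e^{\mathrm it})\mathrm e^{-\mathrm imt}P_R(t)\,\mathrm dt.$$
The squared bias is therefore at most $z_*^m\le\mathrm e^{-m/(24k)}$.

*Estimate of the variance.* Let $|z|=1/(8\Lambda)$. We have
$$w(z)=\frac{\theta z\{3-\theta-(1-\theta)z\}}{J\{1-(1-\theta)z\}},\qquad 8\zeta(z)-1=\frac{-\frac32z+\theta'\{B(z)-B(0)\}}J,$$
and $|B(z)-B(0)|\le|z|$. Hence $|w(z)|\le3/(64k\Lambda)$ and $|8\zeta(z)-1|\le1/7$. Since $\Lambda|z/z_*|\le1/7$, conditions (2.3), (2.4) and Minkowski's inequality give
$$|Kg^z|\le1.4\,kh,\qquad (K|g^z|^2)^{1/2}\le\tfrac43k\Lambda h^{1/2}.$$
Consequently,
$$K|1-w(z)g^z-\zeta(z)r|^2\le1-\tfrac3{14}h+\tfrac2{15}h+\big(\tfrac17+\tfrac1{16}\big)^2h\le1.$$

Let $\Pi(z)=\sum_i\Pi_iz^i$ be the product in $\widehat\psi$ belonging to one observation. Conditional independence gives $\mathbb E|\Pi(z)|^2\le1$ on this circle. By Parseval's identity, $\sum_i(8\Lambda)^{-2i}\mathbb E\Pi_i^2\le1$. The weights in (2.5) lie in $[0,1]$, so the Cauchy–Schwarz inequality yields
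$$n\operatorname{Var}\widehat\Psi_m(x)\le\sum_{i<m}(8\Lambda)^{2i}\le(8\Lambda)^{2m}.$$
This proves (3.1).

For (3.2), take $m=\lceil120k\ell\rceil$ and $n=\lceil\mathrm e^{5\ell}(8\Lambda)^{2m}\rceil$. By (2.1), the risk of $\widehat F_{W;m}$ is at most $2\mathrm e^{-3\ell}\le\eta^2$, while $\ln n\le250k\ell\ln(8\Lambda)$. □

**Lemma 6.1** *(a) Let $\phi_0,\phi_1$ be bounded Borel functions with $0\le\phi_1\le1$. Suppose $G'\phi_1-G\phi_0\le\Delta(G,G')$ for all $G,G'$. Then there is a bounded Borel $r$ with $\phi_1\le Kr\le\phi_0$ and $K[r^2]\le10Kr$.*

*(b) Let $q:\mathbb R\to[0,1]$ be Borel, $0<t<1$ and $A\ge1$. Suppose $(1-t)G'q-(1+t)Gq\le A\Delta(G,G')$ for all $G,G'$. Then there is a bounded Borel $g$ with $|Kg-q|\le tq$ and $K[g^2]\le10A\,Kg$.*

**Proof** (a) On the weak\* compact unit ball of $L^\infty(\mathbb R)$, consider
$$v\mapsto2(G'-G)Kv-(G+G')K[v^2]-G'\phi_1+G\phi_0.$$
This expression is concave and weak\* upper semicontinuous in $v$, and affine in $(G,G')$. With $f=G*f_\varepsilon$ and $f'=G'*f_\varepsilon$, its maximum is attained at $v=(f'-f)/(f'+f)$ and equals $\Delta(G,G')-G'\phi_1+G\phi_0\ge0$. By the minimax theorem, one $v$ with $|v|\le1$ makes it nonnegative for all $G,G'$. Taking point masses gives
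$$(2Kv-K[v^2]-\phi_1)(u')\ge(2Kv+K[v^2]-\phi_0)(u)\quad\text{for all }u,u'.$$
Let $a\ge-4$ be the infimum of the left side, and put $r:=2v-a$. Then $\phi_1+K[v^2]\le Kr\le\min\{\phi_0,6\}$. Hence $K[r^2]\le4K[v^2]+(Kr)^2\le10Kr$.

(b) Apply (a) to $\phi_1=(1-t)q/A$ and $\phi_0=(1+t)q/A$, and put $g:=Ar$. □

**Proof of Theorem 3.2** *Necessity in (a) and (b).* It suffices to show that $\mathcal R_n^*<t^2/128$ implies $A(t)\le6n$. Let $a=Gp$ and $b=G'p$ satisfy $(1-t)b>(1+t)a$, and take $d=\lceil1/(2b)\rceil\le3/(2b)$. Under $G^{\otimes d}$ and $G'^{\otimes d}$, the values of $F_W(0)$ differ by
$$(1-a)^d-(1-b)^d\ge d(b-a)(1-b)^{d-1}\ge t/4.$$
By (6.1) we must have $nd\,\Delta(G,G')>1/4$. Thus $b\le6n\Delta(G,G')$, as required.

*Sufficiency in (a).* Fix $t<1/2$. Take $g$ from Lemma 6.1(b) for the function $p$, and put
$$\tilde g:=g/(1+t),\qquad q:=K\tilde g,\qquad k:=10A(t).$$
Then $(1-2t)p\le q\le p$. The functions $r=\tilde g/k$ and $g_i=\tilde g$ are $(k,1)$-admissible for $q$. For the values $p_l,q_l$ of $p,q$ at any $d$ points,
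$$0\le\prod_l(1-q_l)-\prod_l(1-p_l)\le\sum_{I\ne\emptyset}(2t)^{|I|}\prod_{l\in I}p_l\prod_{l\notin I}(1-p_l)\le2t.$$
Hence (3.1) gives $\mathcal R_n^*\le8t^2+2\mathrm e^{-m/(24k)}+2\cdot64^m/n$. Let $n\to\infty$, then $m\to\infty$, then $t\to0$.

*Sufficiency in (b).* The function $A$ is nonincreasing, hence finite on $(0,1)$. Take $g$ from Lemma 6.1(b) with $q=p$ and $t=1/2$. Then $r=g/(10A(1/2))$ satisfies (2.3) with $k=20A(1/2)$. The same lemma with $t_i=2^{-14-i}k^{-2}$ gives functions $g_i$ with $|Kg_i-p|\le t_ip$ and
$$K[g_i^2]\le20kA(t_i)h\le C2^{\beta i}h.$$
So (2.4) holds with a constant $\Lambda$. Now use (3.1) with $m=\lceil\ln n/(4\ln(8\Lambda))\rceil$.

*Part (c).* If $g$ exists, then $n^{-1}\sum_j\prod_lg(Y_j^{(l)}-x_l)$ is unbiased and has variance at most $1/n$.

Conversely, assume $\mathcal R_n^*=O(1/n)$. Let $G$ be a law on $\mathbb Q$ charging every point, and let $\lambda$ be a finitely supported signed measure on $\mathbb Q$. We claim that
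$$|\lambda(1-p)|^2\le\int\frac{(\lambda*f_\varepsilon)^2}{G*f_\varepsilon}. \tag{6.3}$$
Otherwise, rescale $\lambda$ so that the integral is at most one and $a:=\lambda(1-p)>1$. Then $|\lambda(\mathbb R)|\le1$ by the Cauchy–Schwarz inequality. For fixed $d$ and large $n$, both
$$G^{\otimes d}\quad\text{and}\quad G^{\otimes d}+\frac{\lambda^{\otimes d}-\lambda(\mathbb R)^dG^{\otimes d}}{2\sqrt n}$$
are laws. The corresponding laws of $Y$ have $\chi^2$ divergence at most $1/(4n)$. The values of $F_W(0)$ differ by at least $(a^d-1)/(2\sqrt n)$. By (6.1), $\liminf_nn\mathcal R_n^*\ge(a^d-1)^2/32$ for every $d$, a contradiction.

By (6.3) and the Riesz theorem in $L^2(G*f_\varepsilon)$, there is $g_G$ with $Kg_G=1-p$ on $\mathbb Q$ and $GK[g_G^2]\le1$. Fix one such law $G_*$. For $0<\tau<1$, the set
$$\mathcal C_\tau:=\{g\in L^2(G_**f_\varepsilon):\ Kg=1-p\text{ on }\mathbb Q,\ G_*K[g^2]\le1/\tau\}$$
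is convex and weakly compact. For any finitely supported law $G'$ on $\mathbb Q$, the choice $G=\tau G_*+(1-\tau)G'$ gives $g_G\in\mathcal C_\tau$ with $G'K[g_G^2]\le1/(1-\tau)$. The minimax theorem then gives $g_\tau\in\mathcal C_\tau$ with $K[g_\tau^2]\le1/(1-\tau)$ on all of $\mathbb Q$.

As $\tau\to0$, these functions stay bounded in $L^2(G_**f_\varepsilon)$. A weak limit point $g$ satisfies $Kg=1-p$ and $K[g^2]\le1$ on $\mathbb Q$. Each function $K[\min\{g^2,M\}]$ is continuous, so $K[g^2]\le1$ on $\mathbb R$. Then $Kg$ is continuous, by (2.2) and the continuity of translation in $L^1$. Since $p$ is continuous, $Kg=1-p$ on $\mathbb R$. □

**Proof of Theorem 4.2** Let $s=\ell/d$, $q=q_s$ and $\kappa=\kappa(s)$. Every pair $G,G'$ satisfies $G'q\le\kappa\Delta(G,G')$ or $G'q\le\kappa^2Gq$. Thus Lemma 6.1(a) applies with $\phi_1=q/\kappa$ and $\phi_0=\kappa q$. Dividing the resulting function by $10$ gives (2.3) with $k=10\kappa$.

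Write $\Delta=\Delta(G,G')$. If $0<\Delta\le1/4$, apply (P) and (6.1) with $d=1$ and $n=\lfloor1/(4\Delta)\rfloor$. For some $C_1\ge2$ this gives
$$|G'q-Gq|\le|G'p-Gp|\le C_1\Delta^{\gamma_0/2}.$$
The bound is trivial for $\Delta>1/4$. For $\Delta=0$ it follows by letting $n\to\infty$.

If $(1-t)G'q-(1+t)Gq$ is positive, then $G'q-Gq>t\bar s$, and so $\Delta\ge(t\bar s/C_1)^{2/\gamma_0}$. That expression is also at most one. Hence Lemma 6.1(b) applies with $A=(C_1/(t\bar s))^{2/\gamma_0}$. Taking $t=2^{-14-i}k^{-2}$ and using $Kg_i\le2kh$, we obtain (2.4) with
$$\Lambda=5\,(2^{14}C_1k^2/\bar s)^{1/\gamma_0}.$$
By (4.1), $\ln(8\Lambda)\le C\ln(\mathrm e+d/\ell)$. The theorem follows from (3.2). □

**Lemma 6.2** *Let $m\ge0$ be an integer and $0<\tau\le1/4$. There are laws $\pi$ on $[\tau,1]$ and $\pi'$ on $[0,1]$ with the same moments up to order $m$ and with $\pi'\{0\}\ge\mathrm e^{-3m\sqrt\tau}$.*

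**Proof** The case $m=0$ is trivial. Otherwise, let $v_0,\dots,v_m$ be the extremal points of the Chebyshev polynomial $T_m$ transplanted to $[\tau,1]$. Lagrange interpolation gives $Q(0)=\sum_ia_iQ(v_i)$ for all polynomials $Q$ of degree at most $m$. The $a_i$ alternate in sign, so
$$\sum_i|a_i|=T_m\Big(\frac{1+\tau}{1-\tau}\Big)\le\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^m\le\mathrm e^{3m\sqrt\tau}.$$
The measures $\sum_ia_i^+[v_i]$ and $[0]+\sum_ia_i^-[v_i]$ have the same moments up to order $m$. Their common mass is at most $\sum_i|a_i|$. Normalizing them proves the lemma. □

**Proof of Theorem 4.3** First let $X$ equal $-u(1,\dots,1)$ with probability $\vartheta$, and $u(1,\dots,1)$ otherwise. As $u\to\infty$, $F_W(0)\to\vartheta$ uniformly in $\vartheta$. The minimax quadratic risk for a Bernoulli parameter is $1/\{4(1+\sqrt n)^2\}$ (Hodges and Lehmann 1950), so $\mathcal R_{n,d}$ is at least this number. Since $\eta\le1/10$, we obtain $n^*\ge0.16/\eta^2\ge1/\eta$, that is,
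$$\ln n^*(d,\eta)\ge\ell. \tag{6.4}$$

Put $c_0=2^{-14}$, $s=\ell/d$ and $q=q_s$. By (6.4) we may assume $\kappa(s)>300$. Fix $300\le k<\kappa(s)$, and choose $G,G'$ such that $b:=G'q$ satisfies
$$b\ge k\Delta(G,G'),\qquad b\ge k^2Gq.$$
Then $\bar s\le b/k^2$, so $s\le2\bar s\le2b/k^2$ and $t:=c_0sk^2/b<1$. Choose $u_0$ with $p(u_0)\le c_0s$, and define
$$G_v:=t\{(1-v)G+vG'\}+(1-t)[u_0],\qquad0\le v\le1.$$
Using the convexity of $\Delta$ for the last inequality, we have
$$G_0p\le2c_0s,\qquad\beta:=G_1p-G_0p\ge\tfrac34c_0sk^2,\qquad\Delta(G_0,G_1)\le c_0sk.$$

Put $\tau:=s/\beta$, $M:=4c_0k\ell$ and $m:=\lfloor M\rfloor$. Then $\tau\le4/(3c_0k^2)\le1/4$ and $3m\sqrt\tau\le\ell/8$. With $\pi,\pi'$ from Lemma 6.2, consider the two laws of $X$
$$P:=\int G_v^{\otimes d}\,\pi(\mathrm dv),\qquad P':=\int G_v^{\otimes d}\,\pi'(\mathrm dv).$$
Under $P$ we have $F_W(0)\le\mathrm e^{-d\tau\beta}=\eta$. Under $P'$,
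$$F_W(0)\ge\mathrm e^{-\ell/8}(1-2c_0s)^d\ge\eta^{1/4}\ge5\eta.$$

It remains to compare the two laws of $Y$. Let $f_v=G_v*f_\varepsilon$ and $\xi=(f_1-f_0)/(f_1+f_0)$. Then
$$f_v=\{1+(2v-1)\xi\}f_{1/2},\qquad\int\xi f_{1/2}=0,\qquad\int\xi^2f_{1/2}=\frac{\Delta(G_0,G_1)}2\le\frac M{8d}.$$
Expand the difference of the two densities of $Y$, relative to $f_{1/2}^{\otimes d}$, in the orthogonal functions $\prod_{l\in I}\xi(y_l)$. The coefficient for $I$ is $\int(2v-1)^{|I|}\,\mathrm d(\pi'-\pi)$. It vanishes for $|I|\le m$ and is at most $2$ in modulus. For one observation, therefore,
$$\mathrm{TV}^2\le\sum_{j>M}\binom dj\Big(\frac M{8d}\Big)^j\le\mathrm e^{-2M}\sum_{j\ge0}\frac{(\mathrm e^2M/8)^j}{j!}\le\mathrm e^{-M}.$$
By (6.1), $\mathcal R_{n,d}\ge2\eta^2$ whenever $n\le\frac12\mathrm e^{M/2}$. Hence $\ln n^*\ge2c_0k\ell-\ln2$. Adding (6.4) gives $\ln n^*\ge c_0k\ell$. Finally, let $k\uparrow\kappa(s)$. □

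**Lemma 6.3** *Let both errors be symmetric, and assume the following.*

*(i) There is a bounded $g$ with $Kg=p$ and $K[g^2](u)\le C\,\mathbb P(u+\varepsilon_0>0)$ for all $u$.*

*(ii) For every $u>0$ there is a law $Q_u$ on $[0,\infty)$ with $Q_u*f_\varepsilon\le Cf_\varepsilon(\cdot+u)/\mathbb P(\varepsilon_0>u)$.*

*Then $\ln n^*(d,\eta)\asymp\ell N^{1/3}$, where*
$$N:=1+\sup_{u\in\mathbb R}\frac{\mathbb P(\varepsilon_0>u)}{\mathbb P(\delta_0>u)+s},\qquad s=\ell/d.$$

**Proof** Put $q=q_s$ and $\tilde g=\bar s+\mathrm e^{-s}g$, so that $K\tilde g=q$. We have $p+s\le3q$ if $s\le1$, and $q\ge1/2$ otherwise. Thus (i) gives $K[\tilde g^2]\le CNq$. Let
$$a:=(1+\|g\|_\infty)N^{1/3},\qquad v:=\tilde g/a,\qquad r:=(v+v^2)/4.$$
Since $|v|\le1$ and $Kv\ge0$, we have $K[r^2]\le K[v^2]/4\le h$. Moreover,
$$q/(4a)\le h\le Caq,\qquad K[\tilde g^2]\le4a^2h.$$
So $r$ and $g_i=\tilde g$ are $(CN^{1/3},1)$-admissible, and (3.2) gives the upper bound.

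For the lower bound, by Theorem 4.3 it suffices to prove $\kappa(s)\ge cN^{1/3}$ when $N>8$. Choose $u$ at which the ratio defining $N$ is at least $N/2$. Symmetry forces $u>0$. Put
$$\omega=\mathbb P(\varepsilon_0>u),\quad b=\omega N^{-1/3},\quad G=[-u],\quad G'=(1-b)G+bQ_u.$$
Then $Gq\le2\omega/N$ and $G'q\ge b/2$. Bounding $\Delta$ by the $\chi^2$ divergence and using (ii) gives $\Delta(G,G')\le Cb^2/\omega$. Both terms in Definition 4.1 are therefore at least $cN^{1/3}$. □

Below, $\chi$ is a smooth even function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. We put $\omega_\gamma(y):=(1+\max\{-y,0\})^{-\gamma}$ and $I[\mu](y):=\int_{-\infty}^y\check\mu$, where $\check\mu$ is the inverse Fourier transform of $\mu$.

**Lemma 6.4** *Let $0<\gamma<2$, and let $\mu$ be real, even, continuous, and $C^3$ off the origin. Suppose that $|\mu(0)|\le M$, that $|\mu^{(j)}(t)|\le M|t|^{\gamma-j}$ for $0<|t|\le1$ and $1\le j\le3$, and that $|\mu^{(j)}(t)|\le Mt^{-2}$ for $|t|>1$ and $0\le j\le3$. Then $\check\mu\in L^1$ and $|I[\mu]|\le C_\gamma M\omega_\gamma$.*

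**Proof** After subtracting $\mu(0)\mathrm e^{-t^2}$, we may assume $|\mu(t)|\le C_\gamma M|t|^\gamma$ for $|t|\le1$. Clearly $|\check\mu|\le C_\gamma M$. For $|y|\ge2$, the function $t\mapsto\chi(yt)\mu(t)$ has $L^1$ norm at most $C_\gamma M|y|^{-1-\gamma}$. The third derivative of $(1-\chi(yt))\mu(t)$ has $L^1$ norm at most $C_\gamma M|y|^{2-\gamma}$. Three integrations by parts give $|\check\mu(y)|\le C_\gamma M|y|^{-1-\gamma}$, and the lemma follows. □

For symmetric errors and $\mu$ as in the lemma, $KI[\mu]=I[\mu\varphi_\varepsilon]$. For stable $\delta_0$ we have $p=I[\varphi_\delta]$. A symmetric stable density of index $\gamma<2$ is $\asymp(1+|y|)^{-1-\gamma}$ (Zolotarev 1986). If $\varepsilon_0$ is stable and $\gamma\le\gamma_\varepsilon$, splitting according to whether $\varepsilon_0>|u|/2$ shows that
$$K\omega_\gamma(u)\le C\omega_\gamma(u). \tag{6.5}$$

**Proof of Theorem 5.1** We verify the conditions of Lemma 6.3.

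In (a) and (b), the function $g=p-b_\varepsilon^2f_\delta'$ satisfies $Kg=p$ and $|g(y)|\le C\min\{1,\mathrm e^{y/b_\varepsilon}\}$. Also,
$$K[g^2](u)\le\frac{\mathrm e^{u/b_\varepsilon}}{2b_\varepsilon}\int g^2(y)\mathrm e^{-y/b_\varepsilon}\,\mathrm dy\le C\mathrm e^{u/b_\varepsilon}.$$
Together with the boundedness of $g$, this gives (i). Condition (ii) holds with $Q_u=[0]$.

In (c), take $g=I[\varphi_\delta/\varphi_\varepsilon]$. Lemma 6.4 with $\gamma=\gamma_\varepsilon$ and (6.5) give (i). For (ii), let $U=1+u$ and let $Q_u$ be uniform on $[0,U]$. For $|y|\le2U$ we have $Q_u*f_\varepsilon(y)\le1/U\le CU^{\gamma_\varepsilon}f_\varepsilon(y+u)$. For $|y|>2U$ we have $Q_u*f_\varepsilon(y)\le Cf_\varepsilon(y+u)$.

It remains to compute $N$. If $s$ is bounded below, then $N\asymp D\asymp1$, so let $s$ be small. In (a) and (c), $\mathbb P(\varepsilon_0>u)\asymp\mathbb P(\delta_0>u)^a$ with $a=b_\delta/b_\varepsilon$ and $a=\gamma_\varepsilon/\gamma_\delta$, respectively. Thus
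$$N\asymp\sup_{0<y<1}\frac{y^a}{y+s}\asymp D^{1-a}.$$
In (b), the upper $s$-quantile of $\delta_0$ is $u_s=\sigma_\delta\sqrt{2\ln D}+o(1)$. The ratio $\mathbb P(\varepsilon_0>u)/\mathbb P(\delta_0>u)$ eventually increases to infinity. Treating $u\le u_s$ and $u>u_s$ separately gives $N\asymp D\mathrm e^{-u_s/b_\varepsilon}$. □

**Proof of Theorem 5.2** Rescale so that $\sigma_\varepsilon=1$, and put $L=\ln(1/s)$. By Remark 2 and Theorems 4.2 and 4.3, it suffices to prove the corresponding bounds for $\ln\kappa(s)/L$ as $s\to0$. Write $q=q_s$.

*Upper bound.* Any $r$ satisfying (2.3) gives $\kappa(s)\le3k$. Indeed, with $\Delta=\Delta(G,G')$, inequality (2.2) yields $G'h-Gh\le(\Delta+Gh+G'h)/2$. Hence $G'q\le3k^2Gq+k\Delta$, so that $G'q\le6k^2Gq$ or $G'q\le2k\Delta$.

Let $y_0=(1-\rho)/(\sqrt2+\sqrt\rho)$ and $r(y)=\bar s+\mathrm e^{-s}\mathbf 1\{y>y_0\sqrt{2L}\}$. Since $0\le r\le1$, we have $K[r^2]\le h$. At $u=-v\sqrt{2L}$, uniformly in $v\in\mathbb R$,
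$$h(u)=s^{\min\{1,(v+y_0)_+^2\}+o(1)},\qquad q(u)=s^{\min\{1,v_+^2/\rho\}+o(1)}.$$
Note that $y_0^2/(1-\rho)=\alpha_\rho$ and $(\sqrt\rho+y_0)^2=1-\alpha_\rho$. The difference of the two exponents lies in $[0,y_0^2]$ for $v\le0$, and in $[-\alpha_\rho,0]$ for $v\ge\sqrt\rho$. Between these points it equals $(v+y_0)^2-v^2/\rho$. This function is concave, has endpoint values $y_0^2$ and $-\alpha_\rho$, and never exceeds $y_0^2/(1-\rho)$. So (2.3) holds with $k=s^{-\alpha_\rho+o(1)}$.

*Lower bounds.* We use a sparse normal mixture, as in the detection problem of Ingster (1997). For $0<a\le1$, put
$$\alpha=\frac{(1-\rho)a}{(1+2a)(1+\rho a)},\quad\mu=\frac{\sqrt\rho}{1+\rho a},\quad v=\sqrt\rho-\mu,\quad\beta=1-2\alpha-\frac{v^2}\rho.$$
Since $v^2/\rho+a\mu^2=\rho a/(1+\rho a)$, we have $(1+a)(\beta-a\mu^2)=1-\alpha$. In particular, $\beta>0$. Let
$$b=s^\beta,\qquad G=[-\sqrt{2\rho L}],\qquad G'=(1-b)G+b[-v\sqrt{2L}].$$
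Then $Gq\le2s$ and $G'q\ge s^{1-2\alpha+o(1)}$.

Let $Z$ be the likelihood ratio of $\mathcal N(-v\sqrt{2L},1)$ to $G*f_\varepsilon$, with expectations taken under the latter. Using $y^2/(1+y)\le y^{1+a}$ for $y\ge0$,
$$\Delta(G,G')=\mathbb E\frac{b^2(Z-1)^2}{2-b+bZ}\le b^2+\mathbb E(bZ)^{1+a}\le2s^{(1+a)(\beta-a\mu^2)}=2s^{1-\alpha}.$$
Hence $\kappa(s)\ge s^{-\alpha+o(1)}$. For $\rho\ge1/2$, the choice $a=(2\rho)^{-1/2}$ gives $\alpha=\alpha_\rho$. The choice $a=1$ gives $\alpha=(1-\rho)/\{3(1+\rho)\}$.

For the remaining bound we may assume $18\rho^{1/4}<1$. Apply Lemma 6.2 with $\tau=\sqrt{2\rho}$ and $m=\lceil5L\rceil$. Let $G,G'$ be the images of $\pi,\pi'$ under $v\mapsto-v\sqrt L$. Then $Gq\le2s$ and $G'q\ge cs^{18\rho^{1/4}}$. The Hermite expansion gives
$$\Delta(G,G')^2\le\int\frac{((G'-G)*f_\varepsilon)^2}{f_\varepsilon}=\sum_{j>m}\frac1{j!}\Big(\int u^j\,\mathrm d(G'-G)\Big)^2\le\sum_{j>5L}\frac{L^j}{j!}\le\mathrm e^{(\mathrm e^2-10)L}\le s^2.$$
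Therefore $\kappa(s)\ge cs^{-1/2+9\rho^{1/4}}$. □

**Proof of Proposition 5.3** (a) In both cases $\varphi_\delta/\varphi_\varepsilon$ is the characteristic function of a random variable $\xi$. In the Laplace case it equals $a+(1-a)\varphi_\delta$ with $a=b_\varepsilon^2/b_\delta^2$. Apply Theorem 3.2(c) to $g(y)=\mathbb P(y+\xi\le0)$.

For the other parts, suppose that $|Kg-p|\le tp/2$ and $K[g^2]\le Mp$. With $\Sigma=Gp+G'p$, inequality (2.2) gives
$$G'p-Gp\le t\Sigma/2+\sqrt{M\Delta\Sigma}\le t\Sigma+M\Delta/(2t).$$
Hence
$$A(t)\le1+M/(2t). \tag{6.6}$$

(b) For $T\ge1$, put $g=I[\chi(\cdot/T)\varphi_\delta/\varphi_\varepsilon]$, so that $Kg-p=I[(\chi(\cdot/T)-1)\varphi_\delta]$. Apply Lemma 6.4 to both functions with $\gamma=\gamma_\delta$. Since $p\asymp\omega_{\gamma_\delta}$, it follows with (6.5) that
$$|Kg-p|\le C\mathrm e^{-cT^{\gamma_\delta}}p,\qquad K[g^2]\le C\mathrm e^{CT^{\gamma_\varepsilon}}p.$$
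By (6.6), $A(t)$ is finite, and it is bounded by a power of $1/t$ as $t\to0$ when $\gamma_\delta=\gamma_\varepsilon$. Now use Theorem 3.2.

(c) Let $\mathcal Tv:=K[vp]/p$ for $v\in C[-\infty,\infty]$. We have $p(y)\le\mathrm e^{y/b_\delta}/2$, with equality for $y\le0$. Hence $Kp\le Cp$. By dominated convergence, $\mathcal T$ maps $C[-\infty,\infty]$ into itself and multiplies the two endpoint values by positive constants.

Suppose a finite signed measure $\nu$ annihilates the range of $\mathcal T$. Testing with compactly supported $v$ gives
$$\int_{\mathbb R}f_\varepsilon(y-u)\,p(u)^{-1}\,\nu(\mathrm du)=0\quad\text{for all }y.$$
Since $f_\varepsilon$ is normal, uniqueness of the two-sided Laplace transform shows that $\nu$ vanishes on $\mathbb R$. It then vanishes at the endpoints as well. By the Hahn–Banach theorem, the range of $\mathcal T$ is dense.

Choose $v$ with $\|\mathcal Tv-1\|_\infty\le t/2$, and put $g=vp$. Then $|Kg-p|\le tp/2$ and $K[g^2]\le C\|v\|_\infty^2p$. The claim follows from (6.6) and Theorem 3.2(a). □
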